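# On Nonconvex Learning from Samples: Saddle Points, Dimension, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order stationary point of a smooth population risk can be found from a number of samples that does not depend on the dimension $d$. Jin, Netrapalli, Ge, Kakade and Jordan showed that also avoiding saddle points costs a polylogarithmic factor when the individual losses are smooth, and at most a factor $d$ when they are not. We determine the dimension dependence in the second case, for learners that see the sampled losses in full and have unlimited computation. Up to logarithms, it is $d^{1/3}$ under bounded or sub-Gaussian gradient noise, and $d^{1/2}$ under bounded variance. For strict-saddle risks with sub-Gaussian noise, the minimax sample complexity is $\tilde\Theta(d^{1/3}+\epsilon^{-2})$. We also determine the computational price of using so little data. With $n$ samples and $d^{1/3}\ll n\ll d^{1/2}$, escaping a saddle point takes $\exp(\tilde\Theta(d/n^2))$ gradient evaluations. All lower bounds are unconditional, and they hold on a landscape with one saddle point and no spurious local minima.

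## 1 Introduction

For many nonconvex learning problems, every second-order stationary point of the risk is a global minimum. Learning then amounts to getting past saddle points, and one would like to know how much data this takes in high dimension.

Jin et al. [2019] gave a two-part answer. If every sampled loss has a Lipschitz gradient, perturbed stochastic gradient descent (PSGD) finds an $\epsilon$-second-order stationary point from $\tilde O(\epsilon^{-4})$ samples. If only the population risk is smooth, their bound is $\tilde O(d\epsilon^{-4})$. The second situation arises when losses have sharp kinks that are smoothed out by averaging over the data.

The factor $d$ could come from the algorithm, from limited computation, or from a lack of information in the data. The last possibility is the hardest to study. A learner may revisit its samples as often as it likes and inspect each loss everywhere, so lower bounds for stochastic gradient oracles do not apply to it.

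This paper separates the three effects. For sub-Gaussian noise, the setting of Jin et al., we prove the following.

- A restarted and validated form of PSGD finds an $\epsilon$-second-order stationary point from $\tilde O(d^{1/3}\epsilon^{-4})$ samples.
- Every learner needs $\Omega(d^{1/3})$ samples. For strict-saddle risks the bounds match in both dimension and accuracy, at $\tilde\Theta(d^{1/3}+\epsilon^{-2})$.
- Between $n=d^{1/3}$ and $n=d^{1/2}$ samples, the optimal number of loss and gradient evaluations is $\exp(\tilde\Theta(d/n^2))$. Throughout this range the data suffice to escape, but no method making polynomially many evaluations can do so.

The same proofs give the exact exponents for noise with any finite moment of order $\alpha\ge2$.

| Target | Noise | Samples needed | Evaluations with $n$ samples |
|---|---|---|---|
| First-order [Ghadimi and Lan, 2013] | bounded variance | $O(1)$ | $n$ |
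| Second-order, smooth losses [Jin et al., 2019] | sub-Gaussian | $\tilde O(1)$ | $n$ |
| Second-order [Jin et al., 2019] | sub-Gaussian | $\tilde O(d)$ | $n$ |
| **Second-order (this paper)** | bounded or sub-Gaussian | $\tilde\Theta(d^{1/3})$ | $\exp\tilde\Theta(d/n^{2})$ |
| **Second-order (this paper)** | finite $\alpha$-th moment | $\tilde\Theta(d^{\alpha/(3\alpha-2)})$ | $\exp\tilde\Theta(d/n^{2-2/\alpha})$ |
| **Second-order (this paper)** | bounded variance | $\tilde\Theta(d^{1/2})$ | $\exp\tilde\Theta(d/n)$ |

*Table 1: Dependence on $d$, with all other parameters fixed. The range of $n$ in the last three rows is given in Corollary 7.*

### 1.1 Related work

**Stochastic gradient methods.** Ge et al. [2015] gave the first polynomial bound for escaping saddle points with stochastic gradients. Variance reduction [Fang et al., 2018] improves the dependence on $\epsilon$ but needs smooth losses. Without that assumption, the best dimension dependence we know of in the literature is the linear one of Jin et al. [2019], which is the work closest to ours.

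**Oracle lower bounds.** Arjevani et al. [2019] determined the stochastic oracle complexity of first-order stationarity. Arjevani et al. [2020] treated second-order stationarity with stochastic Hessians. With exact gradients and a Lipschitz Hessian, the first-order exponent $7/4$ is now known to be optimal [Zhou, 2026; Zhang et al., 2026]. A factor $\log d$ is necessary for eigenvector computation [Simchowitz et al., 2018]. These results count queries, and they do not limit a learner that reuses its data freely.

**Sample complexity.** Our model is the global oracle of Foster et al. [2019], who showed that $\tilde\Theta(\epsilon^{-2})$ samples are needed to make the gradient small for convex losses, in any dimension. Arora et al. [2022] pointed out the lack of stronger sample lower bounds for nonconvex problems. Approaches through uniform convergence of the empirical landscape use at least $d$ samples [Zhang et al., 2017; Mei et al., 2018; Jin et al., 2018]. Tradeoffs between sample size and subexponential time are familiar from sparse PCA [Ding et al., 2019].

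**Techniques.** We take the improve-or-localize principle, and the idea of comparing runs that start apart along the escape direction, from Jin et al. [2019]. Lemma 11 is a forward–backward estimate in the style of the Lyapunov–Perron method. Lemma 13 is a weak form of an inequality of Feige [2006], proved by the fourth moment method [Berger, 1997]. The lower bound combines rare informative samples, as in Arjevani et al. [2019], with exponentially many nearly orthogonal decoys, as in Feldman [2016].

### 1.2 Organization

Section 2 sets up the problem, and Section 3 explains the exponent on an example. Section 4 states the algorithm and the results, which Section 5 proves. Section 6 discusses what remains open. Appendix A collects the probabilistic tools.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_{\min}$ for the least eigenvalue. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress factors polylogarithmic in the problem parameters.

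### 2.2 Nonconvex optimization and saddle points

**Assumption A.** The risk $f:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

We also use a one-parameter version of the strict-saddle property of Ge et al. [2015].

**Definition 2.** The risk $f$ is *$\mu$-strict-saddle* if $\|\nabla f(x)\|\le\mu^2/\rho$ implies $|\lambda_{\min}(\nabla^2f(x))|\ge2\mu$.

### 2.3 Learning from samples

The risk is $f(x)=\mathbb E f(x;\theta)$, where $\theta$ has an unknown distribution. Each loss $f(\cdot;\theta)$ is continuously differentiable, with gradient $g(\cdot;\theta)$. We assume no bound on the Lipschitz constant of $g(\cdot;\theta)$.

**Assumption B$_\alpha$** ($2\le\alpha\le\infty$). For every $x$, we have $\mathbb E g(x;\theta)=\nabla f(x)$, and $\|g(x;\theta)-\nabla f(x)\|$ has $L^\alpha$ norm at most $\sigma$.

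Throughout, we write
$$b=1-1/\alpha\in[1/2,1],\qquad M=\sigma/\epsilon,\qquad \kappa=\ell/\sqrt{\rho\epsilon}.$$

Jin et al. assume the sub-Gaussian tail $\mathbb P(\|g-\nabla f\|\ge t)\le2e^{-t^2/2\sigma^2}$. This follows from B$_\infty$. Conversely, it implies B$_\alpha$ for every finite $\alpha$, with $\sigma$ replaced by $O(\sigma\sqrt\alpha)$. Taking $\alpha=2+\log d$ shows that our bounds for $b=1$ hold for sub-Gaussian noise up to logarithmic factors.

A *learner* is any randomized rule that maps $n$ independent losses $f(\cdot;\theta_1),\dots,f(\cdot;\theta_n)$, given as whole functions, to a point of $\mathbb R^d$. We say that it *makes $Q$ evaluations* if it accesses the losses only through at most $Q$ adaptive queries. A query $(i,x)$ returns $f(x;\theta_i)$ and $g(x;\theta_i)$.

## 3 On the Origin of the Cube Root

Our running example is a leading-eigenvector problem with a hidden unit vector $u$:
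$$F_u(x)=\frac{\|x\|^2}{4}-\frac{\langle u,\pi(x)\rangle^2}{2},\qquad \pi(x)=\frac{x}{\sqrt{1+\|x\|^2}}. \tag{1}$$

**Proposition 3.** There are absolute constants $C_1,\epsilon_0>0$ with the following property. The gradient and Hessian of $F_u$ are $C_1$-Lipschitz, and $F_u(0)-\inf F_u\le1/2$. Whenever $\|\nabla F_u(x)\|\le\epsilon_0$, one of the following holds:

1. $\lambda_{\min}(\nabla^2F_u(x))\le-1/4$;
2. $\lambda_{\min}(\nabla^2F_u(x))\ge1/4$, and $x/\|x\|$ is within $1/10$ of $u$ or $-u$.

*Proof.* We have $\|\pi\|\le1$ and $\|D\pi\|\le1$, and the next two derivatives of $\pi$ are bounded by absolute constants. This gives the first claims. With $t=\langle u,x\rangle$,
$$\nabla F_u(x)=\Big(\frac12+\frac{t^2}{(1+\|x\|^2)^2}\Big)x-\frac{t}{1+\|x\|^2}\,u .$$
The zeros are $0$ and $\pm t_*u$, where $t_*^2=\sqrt2-1$. The Hessian at $0$ is $I/2-uu^\top$. At $\pm t_*u$ its eigenvalues are $2-\sqrt2$ along $u$ and $1/\sqrt2$ on $u^\perp$, and both exceed $1/2$.

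The quantity $\|\nabla F_u(x)\|$ is a continuous function of $(t,\|x\|)$ that does not depend on $d$, and it is at least $\|x\|/2-1$. By compactness, a small enough $\epsilon_0$ forces $x$ to lie within any prescribed constant distance of one of the three zeros. The Lipschitz bound on the Hessian finishes the proof. ∎

The rest of this section is an informal guide for bounded noise. Consider a point of constant norm whose correlation with $u$ is $a$. The part of the gradient that points toward $u$ has size $a$. Bounded noise can confine this signal to a fraction $a$ of the samples. So $n$ samples can guide a descent method only from points with $a\gtrsim1/n$.

A random perturbation typically has $a\approx d^{-1/2}$. With probability $e^{-\Theta(d/n^2)}$, however, it has $a\approx1/n$. A learner can therefore try $e^{\Theta(d/n^2)}$ perturbations on the same data, and one of the runs will escape.

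The learner must still identify that run. A validation set of size $n$ can choose among $e^{\Theta(n)}$ candidates. This requires $d/n^2\lesssim n$, that is, $n\gtrsim d^{1/3}$.

The main difficulty in making this rigorous is that a gradient estimated from $n$ samples has error $n^{-1/2}$. This is far larger than the signal $1/n$, and on a general risk the nonlinearity feeds the error into the escape direction. Lemmas 11 and 12 handle this.

## 4 Main Results

### 4.1 Upper bound

The algorithm has a free parameter $N\ge1$ that sets the size of its mini-batches. The other parameters are given in Eqs. (3) and (4).

---

**Algorithm 1: Validated Perturbed SGD**

Set $z\leftarrow0$ and repeat the following round.

1. *Descend.* From fresh samples, compute an estimate $\hat g$ of $\nabla f(z)$ with accuracy $\mathscr G/8$. If $\|\hat g\|\ge\mathscr G/2$, set $z\leftarrow z-\eta\hat g$ and start a new round.
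2. *Sample.* Draw fresh mini-batches $B_{t,j}$ of size $m$, for $0\le t<\mathscr T$ and $1\le j\le2J$. Draw $w_1,\dots,w_K\sim\mathcal N(0,(r^2/d)I)$.
3. *Search.* For every $k\le K$ and every sequence $(j_0,\dots,j_{\mathscr T-1})$, run
$$x_0=z+w_k,\qquad x_{t+1}=x_t-\frac{\eta}{m}\sum_{\theta\in B_{t,j_t}}g(x_t;\theta).$$
Let $\mathcal C$ be the set of all iterates within distance $4\mathscr S$ of $z$.
4. *Validate.* From one fresh set of samples, estimate $f(x)-f(z)$ with accuracy $\mathscr F/4$ for all $x\in\mathcal C$. If some estimate is at most $-3\mathscr F/4$, move $z$ to that point. Otherwise return $z$.

---

**Theorem 4.** Let Assumptions A and B$_\alpha$ hold, with $\sqrt{\rho\epsilon}\le\ell$ and $\sqrt{\epsilon^3/\rho}\le\Delta$. For every $N\ge1$ and $\delta\in(0,1)$, Algorithm 1 returns an $\epsilon$-second-order stationary point with probability at least $1-\delta$. It uses
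$$n=\tilde O\left(\frac{\ell\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big(N+\frac{d}{N^{2b}}\Big)\right)$$
samples and makes at most $n\cdot\exp\tilde O\big(\kappa(1+d/N^{2b})\big)$ evaluations.

The first two factors in $n$ are the cost of finding a first-order stationary point by SGD. The choice $N=d^{1/(1+2b)}$ makes the remaining factor $O(d^{1/(1+2b)})$. For sub-Gaussian noise, this replaces the factor $d$ of Jin et al. by $d^{1/3}$.

### 4.2 Lower bounds

**Theorem 5.** There is an absolute constant $C$ with the following property. Suppose that
$$\ell\ge C\sqrt{\rho\epsilon},\qquad \Delta\ge C\sqrt{\epsilon^3/\rho},\qquad \sigma\ge C\epsilon, \tag{2}$$
and that $\mathfrak L:=d\min\{1,M^2/n^{2b}\}\ge C$. Then there is a finite family of $\sqrt{\rho\epsilon}$-strict-saddle problems on $\mathbb R^d$, satisfying Assumptions A and B$_\alpha$, for which the following holds. If a learner with $n$ samples returns an $\epsilon$-second-order stationary point with probability at least $2/3$ on each of these problems, then

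**(a)** $n\ge M^2\mathfrak L/C$;

**(b)** if the learner makes $Q$ evaluations, then $Q\ge e^{\mathfrak L/C}/d$.

For $d\ge C$, a successful learner must therefore have $\mathfrak L<C$ or satisfy (a). Solving for $n$ gives
$$n=\Omega\left(\min\left\{(M^2d)^{\frac1{2b}},\ (M^4d)^{\frac1{1+2b}}\right\}\right)=\Omega\big(d^{\frac1{1+2b}}\big).$$
This is $\Omega(\sqrt d\,\sigma^2/\epsilon^2)$ under bounded variance. Under bounded noise it is $\Omega(d^{1/3}(\sigma/\epsilon)^{4/3})$ once $d\ge M^2$.

**Remark 6.** The risks in Theorem 5 are rescalings of (1), so each has one saddle point and two global minima. The losses are infinitely differentiable. The proof of (b) also applies if a query returns derivatives of all orders.

### 4.3 Matching bounds

**Corollary 7.** Fix $\alpha$ and $\ell,\rho,\Delta,\sigma,\epsilon$ satisfying (2), and let $d\to\infty$.

1. The minimax number of samples needed to find an $\epsilon$-second-order stationary point is $\tilde\Theta(d^{1/(1+2b)})$.
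2. If $n=d^{\tau}$ with $\frac1{1+2b}<\tau<\frac1{2b}$, the least number of evaluations made by a successful learner with $n$ samples is $\exp\tilde\Theta(d/n^{2b})$.

*Proof.* The lower bounds are Theorem 5. For the upper bounds, apply Theorem 4 with $N=d^{1/(1+2b)}$ and with $N=n/\mathrm{polylog}(d)$, respectively. ∎

**Corollary 8.** Fix $\alpha$ and $\ell,\rho,\Delta,\sigma,\mu$ such that (2) holds with $\mu^2/\rho$ in place of $\epsilon$. For all $d$ and all small enough $\epsilon$, the minimax number of samples needed to find an $\epsilon$-second-order stationary point of a $\mu$-strict-saddle risk is
$$\tilde\Theta\big(d^{1/(1+2b)}+\epsilon^{-2}\big).$$

## 5 Proofs

### 5.1 Escaping saddle points

We set
$$
\begin{gathered}
\eta=\frac1\ell,\qquad \beta=\frac{1}{400N^b},\qquad \mathscr T=\Big\lceil\kappa\log_2\frac{16}{\beta}\Big\rceil,\\
\mathscr S=\frac{\ell}{16\rho\mathscr T},\qquad \mathscr G=\frac{\ell\mathscr S}{\mathscr T},\qquad \mathscr F=\frac{\mathscr G\mathscr S}{32},\qquad r=\frac{\mathscr S}{200\sqrt{\mathscr T}} .
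\end{gathered}\tag{3}
$$
Then $\mathscr G=\epsilon\kappa^2/(16\mathscr T^2)$, so $\mathscr G\le\epsilon$ and $\mathscr G=\tilde\Theta(\epsilon)$. We will often use the identities $\eta\rho\mathscr S=1/(16\mathscr T)$ and $\eta\mathscr G=\mathscr S/\mathscr T$.

Let $\mathcal I=1+\lceil16\ell\Delta/\mathscr G^2+2\Delta/\mathscr F\rceil$ and $\delta'=\delta/(4\mathcal I)$. With $c=160000^2$, put
$$m=\Big\lceil cN\Big(1+\frac{\sigma^2}{\mathscr G^2}\Big)\Big\rceil,\qquad J=\Big\lceil20\log\frac{8\mathscr T}{\delta'}\Big\rceil,\qquad K=\Big\lceil36\,e^{\mathscr Td/(4N^{2b})}\log\frac1{\delta'}\Big\rceil. \tag{4}$$
Since $1/2\le b\le1$, this choice of $m$ gives
$$50\sigma m^{-1/2}\le\sqrt\beta\,\mathscr G/4,\qquad 50\sigma m^{-b}\le\beta\mathscr G/8. \tag{5}$$

This subsection proves the following lemma.

**Lemma 9 (Search).** Suppose that $\|\nabla f(z)\|\le\mathscr G$ and $\lambda_{\min}(\nabla^2f(z))\le-\sqrt{\rho\epsilon}$. With probability at least $1-2\delta'$, the set $\mathcal C$ contains a point $x$ with $f(x)\le f(z)-\mathscr F$.

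Fix such a $z$. Let $H=\nabla^2f(z)$, and let $u$ be a unit eigenvector for its least eigenvalue. Put $A=I-\eta H$ and $\Lambda=1-\eta\lambda_{\min}(H)$. The eigenvalues of $A$ lie in $[0,\Lambda]$, and $Au=\Lambda u$. Since $(1+1/\kappa)^\kappa\ge2$,
$$\Lambda^{-\mathscr T}\le\beta/16. \tag{6}$$

Call a sequence $x_0,\dots,x_{\mathscr T}$ *admissible* if
$$x_{t+1}=x_t-\eta(\nabla f(x_t)+\zeta_t),\qquad \|\zeta_t\|\le\sqrt\beta\,\mathscr G/4 .$$
It is *stuck* if $\|x_t-z\|\le\mathscr S$ for all $t\le\mathscr T$. Otherwise it *escapes*.

**Lemma 10 (Improve or Localize).** Let an admissible sequence start at $z+w+\omega u$, where $\|w\|\le2r$ and $|\omega|\le\beta\mathscr S$. If it escapes, then some iterate satisfies $\|x_t-z\|\le4\mathscr S$ and $f(x_t)\le f(z)-\mathscr F$.

*Proof.* We have $\|x_0-z\|\le\mathscr S/80$. Since $H\preceq\ell(I-uu^\top)$, Taylor's theorem gives
$$f(x_0)-f(z)\le\frac{\mathscr G\mathscr S}{80}+\frac\ell2(2r)^2+\frac\rho6\Big(\frac{\mathscr S}{80}\Big)^3\le\frac{\mathscr G\mathscr S}{64}.$$
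Write $s_i=x_{i+1}-x_i$, so that $\nabla f(x_i)=-\ell s_i-\zeta_i$. Smoothness gives
$$f(x_{i+1})-f(x_i)\le-\frac\ell2\|s_i\|^2+\|\zeta_i\|\|s_i\|\le-\frac\ell4\|s_i\|^2+\frac{\|\zeta_i\|^2}{\ell}.$$
Let $t$ be the first time with $\|x_t-z\|>\mathscr S$. Then $\|x_t-x_0\|\ge\mathscr S/2$, so $\sum_{i<t}\|s_i\|^2\ge\mathscr S^2/(4\mathscr T)$ by Cauchy–Schwarz. Summing over $i<t$,
$$f(x_t)-f(z)\le\mathscr G\mathscr S\Big(\frac1{64}-\frac1{16}+\frac\beta{16}\Big)\le-\mathscr F .$$
The last step has length at most $\eta(2\mathscr G+\ell\mathscr S)\le3\mathscr S$, so $\|x_t-z\|\le4\mathscr S$. ∎

In general, two runs can separate at rate $\Lambda$ per step. The next lemma shows that two *stuck* runs separate at rate at most $\sqrt\Lambda$. Their squared distance then grows no faster than the signal along $u$.

**Lemma 11 (Slow Separation).** Let $\{x_t\}$ and $\{y_t\}$ be admissible and stuck, with $\|x_0-y_0\|\le\beta\mathscr S$. Then, for all $t\le\mathscr T$,
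$$\|x_t-y_t\|\le2\sqrt\beta\,\mathscr S\,\Lambda^{t/2}.$$

*Proof.* Let $e_t=x_t-y_t$. On the ball of radius $\mathscr S$ around $z$, the Hessian is within $\rho\mathscr S$ of $H$. Hence
$$e_{t+1}=Ae_t+h_t,\qquad \|h_t\|\le\frac{\|e_t\|}{16\mathscr T}+\frac{\sqrt\beta\,\mathscr S}{2\mathscr T}.$$
Put $\lambda=\sqrt\Lambda>1$. Let $P$ be the spectral projection of $A$ onto eigenvalues at most $\lambda$, and let $P'=I-P$. We solve the recursion forward on the range of $P$. On the range of $P'$, where $A$ is invertible, we solve it backward:
$$Pe_t=A^tPe_0+\sum_{i<t}A^{t-i-1}Ph_i,\qquad P'e_t=A^{t-\mathscr T}P'e_{\mathscr T}-\sum_{t\le i<\mathscr T}A^{t-i-1}P'h_i .$$
In both formulas, each power $A^k$ has norm at most $\lambda^k$ on the relevant range.

Let $E=\max_{t\le\mathscr T}\lambda^{-t}\|e_t\|$. Adding the two formulas, and using $\|e_{\mathscr T}\|\le2\mathscr S$ and (6), we get
$$E\le\|e_0\|+2\mathscr S\lambda^{-\mathscr T}+\sum_{i<\mathscr T}\lambda^{-i-1}\|h_i\|\le\beta\mathscr S+\frac{\sqrt\beta\mathscr S}2+\frac E{16}+\frac{\sqrt\beta\mathscr S}2 .$$
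Since $\beta\le\sqrt\beta/20$, this gives $E\le2\sqrt\beta\mathscr S$. ∎

For given mini-batches, let $\mathcal E$ be the set of vectors $w$ with the following property: some run of Step 3 from $z+w$ has an iterate $x$ with $\|x-z\|\le4\mathscr S$ and $f(x)\le f(z)-\mathscr F$.

**Lemma 12 (Three Starting Points).** Fix $w$ with $\|w\|\le2r$. With probability at least $1-\delta'/4$ over the mini-batches, $\mathcal E$ contains one of $w$, $w+\beta\mathscr Su$ and $w-\beta\mathscr Su$.

*Proof.* Fix a point $x$ and a vector $p$, and let $\zeta$ be the error of a fresh mini-batch gradient at $x$. Lemma 13 and (5) show that, with probability at least $1/20$,
$$\|\zeta\|\le\sqrt\beta\,\mathscr G/4\qquad\text{and}\qquad\langle p,\zeta\rangle\le\|p\|\,\beta\mathscr G/8. \tag{7}$$
So among $J$ fresh batches, one satisfies (7) except with probability $e^{-J/20}\le\delta'/(8\mathscr T)$. We use this at most $2\mathscr T$ times. The choices made below belong to the analysis only, since the algorithm tries every sequence of batches.

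*The reference run.* Start at $y_0=z+w$. At each step, use the first batch with $j\le J$ whose error $\zeta'_t$ satisfies the norm bound in (7). If this run escapes, Lemma 10 gives $w\in\mathcal E$. So suppose that it is stuck.

*The adjoint sequence.* Define vectors backward in time by
$$p_{\mathscr T}=\Lambda^{-\mathscr T}u,\qquad p_t=(I-\eta\nabla^2f(y_t))\,p_{t+1}.$$
We have $\|A\|=\Lambda$, $Au=\Lambda u$ and $\eta\|\nabla^2f(y_t)-H\|\le1/(16\mathscr T)$. So the numbers $D_t=\|\Lambda^tp_t-u\|$ satisfy $D_{\mathscr T}=0$ and $D_t\le D_{t+1}+(1+D_{t+1})/(16\mathscr T)$. Thus $D_t\le e^{1/16}-1\le1/8$, which gives
$$\langle p_0,u\rangle\ge\tfrac78,\qquad \|p_t\|\le\tfrac98\Lambda^{-t}. \tag{8}$$
Choose a sign $\varsigma\in\{\pm1\}$ such that $\varsigma\sum_{t<\mathscr T}\langle p_{t+1},\zeta'_t\rangle\ge0$.

*The second run.* Start at $x_0=y_0+\varsigma\beta\mathscr Su$. At step $t$, use the first batch with $j>J$ whose error $\zeta_t$ satisfies (7) with $p=\varsigma p_{t+1}$. The point $x_t$ and the vector $\varsigma p_{t+1}$ are determined by the batches with $j\le J$ and the batches of earlier steps. They are therefore independent of the $J$ batches being examined, and the probability bound above applies.

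Suppose that this run is also stuck, and let $e_t=x_t-y_t$. Expanding the gradient around $y_t$ and applying Lemma 11,
$$e_{t+1}=(I-\eta\nabla^2f(y_t))e_t-\eta R_t-\eta\zeta_t+\eta\zeta'_t,\qquad \|R_t\|\le\frac\rho2\|e_t\|^2\le2\rho\beta\mathscr S^2\Lambda^t .$$
Take the inner product with $\varsigma p_{t+1}$ and sum over $t$. The linear terms telescope, leaving
$$\varsigma\langle p_{\mathscr T},e_{\mathscr T}\rangle=\beta\mathscr S\langle p_0,u\rangle+\eta\varsigma\sum_t\langle p_{t+1},\zeta'_t\rangle-\eta\varsigma\sum_t\langle p_{t+1},\zeta_t\rangle-\eta\varsigma\sum_t\langle p_{t+1},R_t\rangle .$$
We bound the four terms on the right using (8).

- The first is at least $\frac78\beta\mathscr S$.
- The second is nonnegative, by the choice of $\varsigma$.
- The third is at least $-\frac98\mathscr T\eta\beta\mathscr G/8=-\frac9{64}\beta\mathscr S$, by (7).
- The fourth is at least $-\frac98\mathscr T\eta\cdot2\rho\beta\mathscr S^2=-\frac9{64}\beta\mathscr S$.

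The right side therefore exceeds $\beta\mathscr S/2$. By (6), the left side is at most $2\mathscr S\Lambda^{-\mathscr T}\le\beta\mathscr S/8$. This contradiction shows that the second run escapes, and Lemma 10 gives $w+\varsigma\beta\mathscr Su\in\mathcal E$. ∎

*Proof of Lemma 9.* Let $\nu=\mathcal N(0,(r^2/d)I)$. By Markov's inequality, $\nu(\|w\|\le2r)\ge3/4$. By Lemma 12, Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$ over the batches, the vectors $w$ in this ball for which the conclusion of Lemma 12 fails have $\nu$-measure at most $1/4$.

On that event, some $v\in\{0,\pm\beta\mathscr Su\}$ satisfies $\nu\{w:w+v\in\mathcal E\}\ge1/6$. The density of $w+v$ with respect to $\nu$ has second moment $e^{\|v\|^2d/r^2}$. Cauchy–Schwarz therefore gives
$$\nu(\mathcal E)\ge\frac1{36}\,e^{-\beta^2\mathscr S^2d/r^2}=\frac1{36}\,e^{-\mathscr Td/(4N^{2b})}.$$
By the choice of $K$, one of $w_1,\dots,w_K$ lies in $\mathcal E$ except with probability $\delta'$. ∎

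### 5.2 Proof of Theorem 4

*Estimation.* Steps 1 and 4 use the estimator of Lemma 14. Step 1 needs $O((1+\sigma^2/\mathscr G^2)\log(1/\delta'))$ samples to succeed with probability $1-\delta'$.

For Step 4, write
$$f(x;\theta)-f(z;\theta)=\int_0^1\langle g(z+t(x-z);\theta),\,x-z\rangle\,dt.$$
By Minkowski's inequality, its standard deviation is at most $\sigma\|x-z\|\le4\sigma\mathscr S$. The set $\mathcal C$ is independent of the validation samples, and $\mathscr S/\mathscr F=32/\mathscr G$. By a union bound, $O((1+\sigma^2/\mathscr G^2)\log(|\mathcal C|/\delta'))$ samples make all the estimates accurate with probability $1-\delta'$. Moreover,
$$\log|\mathcal C|\le\log\big(K(\mathscr T+1)(2J)^{\mathscr T}\big)=\tilde O\big(\mathscr T(1+d/N^{2b})\big). \tag{9}$$

*Correctness.* With probability at least $1-4\mathcal I\delta'=1-\delta$, all estimates and all applications of Lemma 9 succeed during the first $\mathcal I$ rounds. Work on this event.

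A move in Step 1 lowers $f$ by at least
$$\frac{\|\hat g\|^2}{2\ell}-\frac{\|\hat g\|\mathscr G}{8\ell}\ge\frac{\mathscr G^2}{16\ell}.$$
A move in Step 4 lowers $f$ by at least $\mathscr F/2$. So the algorithm returns within $\mathcal I$ rounds, after at most $1+2\Delta/\mathscr F$ searches. We stop it if either budget is exceeded, which makes the resource bounds hold on every run.

The returned point has $\|\nabla f(z)\|\le\mathscr G\le\epsilon$. If it had $\lambda_{\min}(\nabla^2f(z))<-\sqrt{\rho\epsilon}$, Lemma 9 would supply a candidate whose estimate is at most $-3\mathscr F/4$, and the algorithm would have moved.

*Cost.* By (4) and (9), a search and its validation use
$$\tilde O\big(\mathscr T(1+\sigma^2/\mathscr G^2)(N+d/N^{2b})\big)$$
samples. We have $\mathscr T/\mathscr F=32\ell/\mathscr G^2$, and $\kappa\le\ell\Delta/\epsilon^2$ by hypothesis. Hence $\mathscr T(1+2\Delta/\mathscr F)=\tilde O(\ell\Delta/\epsilon^2)$. This gives the stated sample bound, which also covers the samples used in Step 1. Each sample is evaluated at no more than $1+K(\mathscr T+1)(2J)^{\mathscr T}$ points, so (9) gives the bound on evaluations. ∎

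### 5.3 Proof of Theorem 5

We split the signal in (1) according to the size of $|\langle u,\pi(x)\rangle|$. Where this correlation is small, the signal is weak enough to be carried by samples that the learner will probably never see. Where it is large, every sample carries the signal, but it is hidden among exponentially many decoy directions.

**Scaling.** Let $C_2=\max\{8C_1,\sqrt{C_1/\epsilon_0}\}$, $R=C_2\sqrt{\epsilon/\rho}$ and $\mathcal A=\rho R^3/C_1$. Put
$$M_0=\frac{\sigma R}{5\mathcal A}=\frac{C_1M}{5C_2^2},$$
which is at least $1$ by (2). We will construct losses $F(\cdot;\theta)$ with mean $F_u$ and noise level $5M_0$, and set $f(x;\theta)=\mathcal A\,F(x/R;\theta)$.

This scaling multiplies gradients by $C_2^2\epsilon/C_1$, Hessians by $C_2\sqrt{\rho\epsilon}/C_1$, and third derivatives by $\rho/C_1$. By Proposition 3 and (2), Assumptions A and B$_\alpha$ hold and $f$ is $\sqrt{\rho\epsilon}$-strict-saddle. Moreover, every $\epsilon$-second-order stationary point $x$ has $x/\|x\|$ within $1/10$ of $\pm u$.

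**The decoys.** Define
$$s=2+\big\lceil2(10n)^{2b}/M_0^2\big\rceil,\qquad a=\sqrt{2/s},\qquad q=(a/M_0)^{1/b}.$$
Then $q\le1/(10n)$ and $d/s=\Omega(\mathfrak L)$. For $C$ large enough, $s\le d$, and Lemma 15 provides a set $V$ of unit vectors with $\log|V|=\Omega(\mathfrak L)$ such that
$$\tfrac12\|w\|^2\le\Big\|\sum_{v\in V}w_vv\Big\|^2\le\tfrac32\|w\|^2\quad\text{for all $w\in\mathbb R^V$ with at most $s$ nonzero entries.} \tag{10}$$

This has two consequences. First, distinct elements of $V$ have inner product at most $1/2$ in absolute value. So if $u\in V$, then any $\epsilon$-second-order stationary point $x$ identifies it: $u$ is the unique maximizer of $|\langle v,x\rangle|$ over $v\in V$. We may therefore assume that the learner outputs an element $\hat u\in V$, and succeeds only if $\hat u=u$.

Second, consider the *active set*
$$V(x)=\{v\in V:|\langle v,\pi(x)\rangle|\ge a\}.$$
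By (10), any collection of at most $s$ elements of $V$ satisfies $\sum_v\langle v,\pi(x)\rangle^2\le3/2$. Since $sa^2=2$, we conclude that, for every $x$,
$$|V(x)|<s\qquad\text{and}\qquad\sum_{v\in V(x)}\langle v,\pi(x)\rangle^2\le\tfrac32 . \tag{11}$$

**The losses.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Let
$$\phi_1(t)=\int_0^t y\,\chi(y/a)\,dy,\qquad \phi_0(t)=\frac{t^2}2-\phi_1(t).$$
Then $\phi_1$ vanishes on $[-a,a]$, $|\phi_1'(t)|\le|t|$, and $|\phi_0'|\le2a$.

In the problem indexed by $u\in V$, a sample is generated from independent variables $Z\sim\mathrm{Bernoulli}(q)$ and $\xi_v\in\{\pm1\}$ for $v\in V$. The signs have means $\mathbb E\xi_u=1/M_0$ and $\mathbb E\xi_v=0$ for $v\ne u$. The loss is
$$F(x;\theta)=\frac{\|x\|^2}4-M_0\sum_{v\in V}\xi_v\,\phi_1(\langle v,\pi(x)\rangle)-\frac Zq\,\phi_0(\langle u,\pi(x)\rangle). \tag{12}$$
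Its mean is exactly $F_u$.

**The noise level.** Recall that $\|D\pi\|\le1$. Only active directions contribute to the gradient of the second term of (12). By (10) and (11), that gradient has norm at most
$$M_0\sqrt{\tfrac32}\,\Big(\sum_{v\in V(x)}\langle v,\pi(x)\rangle^2\Big)^{1/2}\le\tfrac32M_0 .$$
The gradient of the third term has norm at most $2aZ/q$, whose $L^\alpha$ norm is $2aq^{-b}=2M_0$. The sum of these two gradients has mean $-\nabla\langle u,\pi(x)\rangle^2/2$, which has norm at most $1$. So the noise has $L^\alpha$ norm at most $5M_0$, as required.

Now draw $u$ uniformly from $V$. Except with probability $nq\le1/10$, all $n$ samples have $Z=0$. This event is independent of $u$ and of the signs, and on it the losses depend on the signs alone. So a successful learner, given the signs alone, has $\hat u=u$ with probability at least $1/2$.

**Proof of (a).** Let $\mathbb P_u$ be the law of the signs of all $n$ samples in problem $u$, and let $\mathbb P_0$ be the law under which all signs are uniform. The likelihood ratio $d\mathbb P_u/d\mathbb P_0$ has second moment $(1+M_0^{-2})^n\le e^{n/M_0^2}$. Two applications of Cauchy–Schwarz give
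$$\frac12\le\frac1{|V|}\sum_{u\in V}\mathbb P_u(\hat u=u)\le\frac1{|V|}\sum_{u\in V}\sqrt{e^{n/M_0^2}\,\mathbb P_0(\hat u=u)}\le\sqrt{\frac{e^{n/M_0^2}}{|V|}} .$$
Hence $n\ge M_0^2\log(|V|/4)=\Omega(M^2\mathfrak L)$.

**Proof of (b).** Run the learner on signs drawn from $\mathbb P_0$, with every $Z=0$. Let $W$ consist of its output together with all directions that are active at one of its queries. Then $W$ is independent of $u$, and $|W|\le sQ+1$ by (11).

Couple this with the true run by using the same internal randomness and redrawing only the signs $\xi_u$. If $u\notin V(x)$, these signs do not affect any loss in a neighborhood of $x$. So when $u\notin W$, the two runs receive identical answers and return the same output, which is not $u$. It follows that $1/2\le(sQ+1)/|V|$. Since $s\le d$ and $\log|V|=\Omega(\mathfrak L)$, we get $Q\ge e^{\mathfrak L/C}/d$ for $C$ large enough. ∎

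### 5.4 Proof of Corollary 8

*Upper bound.* Apply Theorem 4 at the fixed accuracy $\mu^2/(4\rho)$. From $\tilde O(d^{1/(1+2b)})$ samples it returns a point $z$, and Definition 2 forces $\nabla^2f(z)\succeq2\mu I$. So $f$ is $\mu$-strongly convex on the ball of radius $\mu/\rho$ around $z$. Its minimizer $x^\star$ on this ball lies within $\|\nabla f(z)\|/\mu\le\mu/(4\rho)$ of $z$, so $\nabla f(x^\star)=0$.

Now run gradient descent from $z$ with step $1/\ell$. Estimate each gradient by Lemma 14 to accuracy $\epsilon'=\min\{\mu^2/(4\rho),\,\mu\epsilon/(2\ell)\}$. Then
$$\|x_{t+1}-x^\star\|\le(1-\mu/\ell)\|x_t-x^\star\|+\epsilon'/\ell .$$
By induction, the iterates stay within $\mu/(4\rho)$ of $x^\star$. After $O(\log(1/\epsilon))$ steps they are within $\epsilon/\ell$ of it, and are therefore $\epsilon$-second-order stationary. This phase uses $\tilde O(\epsilon^{-2})$ samples.

*Lower bound.* Theorem 5 at accuracy $\mu^2/\rho$ gives $\Omega(d^{1/(1+2b)})$. For the other term, take
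$$f(x;\xi)=\frac\ell2\|x\|^2-\frac\sigma2\,\xi x_1,\qquad \xi\in\{\pm1\},\quad \mathbb E\xi=\pm4\epsilon/\sigma .$$
Any point with $\|\nabla f(x)\|\le\epsilon$ reveals the sign of $\mathbb E\xi$. Determining that sign takes $\Omega(\sigma^2/\epsilon^2)$ samples. ∎

## 6 Conclusions

When only the risk is smooth, saddle points are a statistical obstacle, and their cost under sub-Gaussian noise is the cube root of the dimension. Reaching this limit requires heavy reuse of the data. Theorems 4 and 5 determine how much reuse is needed, up to logarithmic factors in the exponent. Three questions remain.

**Dependence on accuracy.** Our bounds match in $d$ for general risks, and in both $d$ and $\epsilon$ for strict-saddle risks. They do not match in $\epsilon$ for general risks. Under bounded noise and in high dimension, the coefficient of $d^{1/3}$ lies between $\epsilon^{-4/3}$ and $\epsilon^{-4}$. The lower bound uses a single saddle point, while Algorithm 1 draws new data at each one.

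**Dependence on conditioning.** The evaluation count in Theorem 4 contains a factor $e^{\tilde O(\kappa)}$, which comes from trying all sequences of mini-batches. This does not affect Corollary 7, and we have not tried to remove it.

**Succinct losses.** Theorem 5(b) concerns black-box access, and the losses in (12) have superpolynomially many terms. It is open whether the same tradeoff governs running time for losses with short descriptions, such as ReLU networks of polynomial size.

## Appendix A Concentration Inequalities

The first lemma is where the moment exponent enters the upper bound. A sample mean has error of order $m^{-1/2}$. With constant probability, however, its error in one prescribed direction, counted on one side only, is $O(m^{-b})$.

**Lemma 13.** Let $\zeta$ be the average of $m$ independent copies of a mean-zero random vector whose norm has $L^\alpha$ norm at most $\sigma$, where $2\le\alpha\le\infty$. For every unit vector $p$,
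$$\mathbb P\big(\|\zeta\|\le50\sigma m^{-1/2}\ \text{ and }\ \langle p,\zeta\rangle\le50\sigma m^{-b}\big)\ge1/20 .$$

*Proof.* Let $X_1,\dots,X_m$ be the inner products of the copies with $p$. Put $L=\sigma(100m)^{1/\alpha}\le10\sigma m^{1/\alpha}$ and $Y_i=X_i\mathbf 1\{|X_i|\le L\}$. The moment bound gives
$$\mathbb P(X_i\ne Y_i\text{ for some }i)\le\frac1{100},\qquad |\mathbb EY_i|\le\frac{L}{100m}.$$
Both quantities vanish when $\alpha=\infty$.

Let $S=\sum_i(Y_i-\mathbb EY_i)$ and $v=\mathbb ES^2$. We claim that $\mathbb P(S\le4L)\ge1/16$. If $v\le4L^2$, this follows from Chebyshev's inequality. Otherwise, $\mathbb ES^4\le3v^2+4L^2v\le4v^2$, and Hölder's inequality gives $\mathbb E|S|\ge v^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt v/2$. Since $\mathbb ES=0$,
$$\sqrt v/4\le\mathbb E\big[|S|\,\mathbf 1\{S<0\}\big]\le\sqrt{v\,\mathbb P(S<0)},$$
which proves the claim.

So with probability at least $1/16-1/100$, we have $\langle p,\zeta\rangle\le5L/m\le50\sigma m^{-b}$. Since $\mathbb E\|\zeta\|^2\le\sigma^2/m$, the norm bound fails with probability at most $1/2500$. Finally, $1/16-1/100-1/2500>1/20$. ∎

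The remaining two lemmas are standard.

**Lemma 14 (Median of means; see Minsker [2015]).** Let $X$ be a random vector in a Euclidean space with $\mathbb E\|X-\mathbb EX\|^2\le v$. For $t>0$ and $0<\delta\le1/2$, there is an estimator that uses $O((1+v/t^2)\log(1/\delta))$ independent copies of $X$ and is within $t$ of $\mathbb EX$ with probability at least $1-\delta$. The implied constant is absolute.

**Lemma 15 (Restricted isometry; Baraniuk et al. [2008]).** There is an absolute constant $c_1>0$ with the following property. If $s,k\ge2$ are integers with $s\log k\le c_1d$, then there is a set $V\subset\{\pm d^{-1/2}\}^d$ of $k$ unit vectors that satisfies (10).
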